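# The Worst-Case Price of Discreteness in Dynamic Vector Quantization: Sharp Bounds for Squared Error and Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic vector quantization lets the capacity of a discrete message vary with the input. We ask how close its average capacity can come to the mutual information of the best continuous, stochastic bottleneck with the same loss. We allow arbitrary codebooks and routers, designed for a known distribution, and we count the cost of naming the codebook. In this setting we determine the worst-case gap up to an absolute additive constant.

For squared error on finite-variance representations in $\mathbb R^m$, the worst gap over all distributions and accuracy levels is $\ln m+O(1)$ nats. It is $\ln(m/\sqrt G)+O(1)$ when the representation consists of $G$ independent segments of equal dimension. For log loss with $q$ labels, which is the information bottleneck problem, it is $\ln q+O(1)$. Earlier general bounds grow either linearly in $m$ or without limit in the rate. The upper bound extends to all norms. It also extends to zero-delay streams under squared error, with an extra $\ln\ln m$ per step.

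## 1 Introduction

Vector quantization replaces the continuous message of a module by symbols from a codebook (van den Oord et al., 2017; Liu et al., 2021). Liu et al. (2022) introduced dynamic vector quantization (DVQ), which routes each input to one of several quantizers and penalizes the capacity chosen. Their generalization analysis favors the smallest average capacity at a given loss. It leaves open how small that capacity can be.

Information theory supplies a floor. No bottleneck can use fewer nats on average than $R$, the least mutual information between the input and a stochastic representation with the required loss. Shannon's theorem reaches this floor by coding many inputs together, whereas a module must answer each input on its own. We call the resulting excess the *price of discreteness*.

Two general bounds on this price are known. For squared error in dimension $m$, dithered lattices give $O(m)$ (Ziv, 1985; Zamir and Feder, 1992). For any loss, channel simulation gives $\ln(1+R)+O(1)$ (Li and El Gamal, 2018), which diverges as the accuracy increases. For smooth densities at high resolution, the price is about $\frac12\ln m$. These results place the worst case between $\frac12\ln m$ and a multiple of $m$.

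We show that the worst case is $\ln m+O(1)$. It is twice the high-resolution value, and it is attained on data whose complexity varies from one input to the next. This is the kind of data that motivated DVQ.

Our contributions are the following.

- For squared error and finite variance, we find the worst-case price up to an absolute constant, for every dimension and every number of equal independent segments.
- We bound the price by the logarithm of the information needed for the last halving of the error. This holds in every complete separable metric space and gives $\ln m+5$ for every norm on $\mathbb R^m$.
- For $q$ labels, we show that the worst gap between the discrete and the stochastic information bottleneck is $\ln q+O(1)$.
- For zero-delay streams under squared error, we show that the worst price per step is $(1+o(1))\ln m$.

These results concern the best code for a known distribution. They do not address training time or sample size.

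## 2 Method

### 2.1 Continuous and discrete communication

Logarithms are natural, and all spaces are standard Borel. Let $X$ be the representation to be communicated, and let $d(x,c)\ge0$ be the loss when $x$ is reconstructed as $c$.

A *continuous bottleneck* is any reconstruction $Y$ jointly distributed with $X$. A *discrete bottleneck* is a countably valued message $T$ jointly distributed with $X$, together with a reconstruction $c(T)$. Their optimal costs are

$$
R(D)=\inf\{I(X;Y):\mathbb E\,d(X,Y)\le D\},\qquad
R_{\rm dyn}(D)=\inf\{H(T):\mathbb E\,d(X,c(T))\le D\}.
$$

Since $H(T)\ge I(X;c(T))$, the price $R_{\rm dyn}(D)-R(D)$ is nonnegative. A *quantizer* is a discrete bottleneck in which $T$ is a function of $X$. Our upper bounds use at most one private coin, which chooses between two quantizers.

### 2.2 Tightness of dynamic bottlenecks

In DVQ, a router selects a member $t$ of a pool, and that member sends $G_t$ symbols from a codebook of size $L_t$. Including the router's choice, the average capacity is

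$$
H(t)+\mathbb E[G_t\ln L_t].\tag{1}
$$

This is at least the entropy of the whole message.

Conversely, given $T$, put its values of probability in $(2^{-t},2^{1-t}]$ into codebook $t$, with $G_t=1$. If that codebook has total probability $\pi_t$, a value of probability $p$ costs $\ln(L_t/\pi_t)\le t\ln2\le\ln(2/p)$. Hence $R_{\rm dyn}$ is within one bit of the infimum of (1) over countable pools with unrestricted codebooks and routers.

### 2.3 Discretizing a continuous bottleneck

Let $I(X;Y)<\infty$, and let $\nu$ be the law of $Y$. Write $f(x,y)$ for the density of $(X,Y)$ with respect to the product of its marginals, and put $\iota=\ln f(X,Y)$.

Draw a Poisson process $\Pi=(y_n,\tau_n)_{n\ge1}$ with intensity $\nu\otimes\mathrm{Leb}_{(0,\infty)}$, independently of $X$. The encoder sends

$$
n^*=\arg\min_n\ \tau_n/f(X,y_n),\tag{2}
$$

and the decoder outputs $y_{n^*}$. This is the Poisson functional representation of Li and El Gamal (2018). Each realization of $\Pi$ defines a quantizer.

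The number $\ln\tau_{n^*}$ is close to $\iota$ and plays the role of the selected capacity. The cost of naming it depends on how much $\iota$ varies among inputs with the same output. To control this variation, let $X'$ be a conditionally independent copy of $X$ given $Y$, and define

$$
K=I(X;Y)-I(X;X')=I(X';Y\mid X).\tag{3}
$$

Lemma 1 in the appendix shows that the overhead of (2) is at most $\ln(1+K)+2.2$. We always have $K\le I(X;Y)$. For optimal bottlenecks under squared error or log loss, $K$ stays bounded as the rate grows.

## 3 Theoretical analysis

We begin with squared error, the discretization loss used in DVQ. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1.** *Let $d(x,c)=\|x-c\|_2^2$ on $\mathbb R^m$.*

*(a) For every $X$ with $\mathbb E\|X\|^2<\infty$ and every $D>0$,*

$$
R_{\rm dyn}(D)-R(D)\le\ln\bigl(1+R(D)-R(2D)\bigr)+3\le\ln(1+m/2)+3 .
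$$

*(b) If, in addition, $X$ consists of $G$ independent segments of dimension $m/G$, then*

$$
R_{\rm dyn}(D)-R(D)\le\ln(m/\sqrt G)+C .
$$

*(c) For every $m$ and every divisor $G$ of $m$, there are a finitely supported $X$ with $G$ i.i.d. segments and a $D>0$ such that*

$$
R_{\rm dyn}(D)-R(D)\ge\ln(m/\sqrt G)-C .
$$

*Proof.* See Appendix A.3. ∎

Taking $G=1$ gives the worst-case price $\ln m+O(1)$. Taking $G=m$ gives a uniform form of Shannon's theorem. For any i.i.d. real source of finite variance, blocks of length $m$ come within $(\frac12\ln m+C)/m$ nats per sample of the rate–distortion function. One constant serves all sources and all distortion levels, and the coefficient $\frac12$ cannot be lowered.

Dynamic capacity is necessary for such a result. For example, let $X$ equal $0$ with probability $1/2$ and be uniform on $[1,2]$ otherwise. A single codebook of size $L$ has loss at least $1/(24L^2)$, so it needs $\frac12\ln(1/D)-O(1)$ nats. A pool with a one-point codebook and a uniform grid needs only $\frac14\ln(1/D)+O(1)$. The price of a fixed bottleneck is therefore unbounded already for $m=1$.

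Part (c) also constrains the pool size $N$. The penalty of Liu et al. (2022) omits the term $H(t)\le\ln N$ from (1). On the distribution in (c) with $G=1$, that penalty is at least $R(D)+\ln(m/N)-C$. Bringing it down to $R(D)$ requires $N=\Omega(m)$.

The first inequality in (a) depends only on the local growth of $R$, and it has a version in general metric spaces. For a metric $\rho$ and $1\le p\le\infty$, let $R_p(\delta)$ and $R_{{\rm dyn},p}(\delta)$ be the two costs when the $L^p$ norm of the distance to the reconstruction is at most $\delta$.

**Theorem 2.** *Let $X$ take values in a complete separable metric space. If $\delta>0$ and $R_p(\delta)<\infty$, then*

$$
R_{{\rm dyn},p}(\delta)-R_p(\delta)\le\ln\bigl(1+R_p(\delta)-R_p(2\delta)\bigr)+3 .
$$

*For any norm on $\mathbb R^m$, the right side is at most $\ln m+5$.*

*Proof.* See Appendix A.4. ∎

We next consider prediction. Let $U$ be an input and $A$ a label with $q$ possible values. Let $\mathrm{IB}(r)$ be the infimum of $I(U;Y)$ over Markov chains $A-U-Y$ with $I(Y;A)\ge r$. Let $\mathrm{IB}_{\rm dyn}(r)$ be the infimum of $H(T)$ over discrete $T$ satisfying the same constraints.

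**Theorem 3.** *For every law of $(U,A)$ and every $r<I(U;A)$,*

$$
\mathrm{IB}_{\rm dyn}(r)-\mathrm{IB}(r)\le\ln q+3 .
$$

*For every $q\ge2$, some law and some such $r$ give a gap of at least $\ln q-C$.*

*Proof.* See Appendix A.5. ∎

Agents usually communicate over many time steps. For a stream $X_1,\dots,X_S$, write $X^s=(X_1,\dots,X_s)$. Call $Y^S$ *causal* if $Y^s-X^s-X^S$ is a Markov chain for each $s$. Under the constraint that the mean loss per step is at most $D$, define two costs:

- $R^{\to}(D)$ is the infimum of $I(X^S;Y^S)/S$ over causal reconstructions.
- $R^{\to}_{\rm dyn}(D)$ is the infimum of $H(T^S)/S$ over causal discrete messages, with reconstructions $c_s(T^s)$.

**Theorem 4.** *For squared error, every finite-variance stream in $\mathbb R^m$, every horizon $S$ and every $D>0$,*

$$
R^{\to}_{\rm dyn}(D)-R^{\to}(D)\le\ln\bigl(1+m\ln(3m+3)\bigr)+4 .
$$

*For every $m$, some i.i.d. stream and some $D>0$ give a gap of at least $\ln m-C$ at every horizon.*

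*Proof.* See Appendix A.6. ∎

A bound in terms of dimension needs some assumption on the loss. It fails when codewords are normalized and scored by inner product.

**Proposition 5.** *Let $X\in\mathbb R^2$, restrict $c$ to the unit circle, and let $d(x,c)=\|x\|_2-\langle x,c\rangle$. The supremum of $R_{\rm dyn}(D)-R(D)$ over compactly supported $X$ and $D>0$ is infinite.*

*Proof.* See Appendix A.7. ∎

## 4 Related Work

**Vector quantization.** The high-resolution price was studied by Gish and Pierce (1968) and Zador (1982), and later by Koch and Vazquez-Vilar (2015) and Kostina (2015). That theory concerns sources with densities at small distortion. The bounds of Ziv (1985) and Zamir and Feder (1992) hold at every distortion and allow at least half a bit per coordinate. Their quantizers, unlike ours, do not depend on the source. Zhang, Yang and Wei (1997) proved logarithmic redundancy for a fixed finite-alphabet memoryless source. Theorem 1(b) is uniform in the source and in the distortion.

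**Simulating a continuous bottleneck.** Overheads logarithmic in the information appear in Posner and Rodemich (1971), Harsha et al. (2010), Li and El Gamal (2018) and Kostina (2026). Sriramu and Wagner (2024) identified the $\frac12\ln n$ overhead for $n$ uses of a nonsingular channel. Flamich, Sriramu and Wagner (2025) and Hill et al. (2026) describe the cost of exact simulation through the level sets of the likelihood ratio at a fixed output.

The idea of conditioning on the output comes from this line of work, and Lemma 5 is related to its level-set converses. To our knowledge, the bound through $K$, the estimates on $K$ and the construction for Theorem 1(c) are new. A converse for simulation does not give Theorem 1(c), because a quantizer is free to use a different channel and different reconstruction points.

**Information bottlenecks and communication over time.** Tishby, Pereira and Bialek (1999) introduced the information bottleneck. Strouse and Schwab (2017) replaced its mutual information by entropy, and Theorem 3 gives the largest possible effect of that change. For zero-delay coding of Gaussian processes, Stavrou, Østergaard and Charalambous (2018) give a gap linear in the dimension. Kostina and Hassibi (2019) obtain a logarithmic gap for linear systems with regular noise in the high-rate limit. Theorem 4 covers arbitrary finite-variance processes at every rate.

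## 5 Conclusion

For squared error and log loss, the best dynamic discrete bottleneck matches the best continuous one up to the logarithm of the dimension, at every level of accuracy. This is sharp up to an additive constant, and no comparable bound holds for a fixed codebook size. Two questions remain open: the limiting value, if any, of the additive constant, and whether the $\ln\ln m$ term for streams is necessary.

## A Theoretical Analysis

### A.1 Improvement of the functional representation bound

**Lemma 1.** *In the construction (2), $(X,y_{n^*})$ has the law of $(X,Y)$. Moreover,*

$$
H(n^*\mid\Pi)\le I(X;Y)+\ln(1+K)+2.2,\tag{4}
$$

$$
H(n^*\mid\Pi)\le I(X;Y)+\tfrac12\ln\bigl(2+\mathbb E\operatorname{Var}(\iota\mid Y)\bigr)+1.\tag{5}
$$

*Proof.* Given $X=x$, consider the points $(y_n,\tau_n/f(x,y_n))$ with $f(x,y_n)>0$. By the mapping theorem, they form a Poisson process with intensity $P_{Y|X=x}\otimes\mathrm{Leb}$. Its first point has location with law $P_{Y|X=x}$ and an independent standard exponential time $W$. We may therefore identify $y_{n^*}$ with $Y$ and write

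$$
\ln\tau_{n^*}=\iota+\ln W,
$$

with $W$ independent of $(X,Y)$. The variable $\ln W$ has mean $-\gamma=-0.577\ldots$ and variance $\pi^2/6$.

Choose a probability density $\psi_y$ on $\mathbb R$ for each $y$, and put $w_n=\psi_{y_n}(\ln\tau_n)/\tau_n$. Campbell's formula gives $\mathbb E\sum_nw_n=1$, so $\mathbb E\ln\sum_nw_n\le0$. Bounding entropy by the cross-entropy with the normalized weights gives

$$
H(n^*\mid\Pi)\le-\mathbb E\ln w_{n^*}=I(X;Y)-\gamma-\mathbb E\ln\psi_Y(\iota+\ln W).\tag{6}
$$

Let $\bar\iota(y)=\mathbb E[\iota\mid Y=y]$. Taking $\psi_y$ Gaussian, with mean $\bar\iota(y)-\gamma$ and variance $\mathbb E\operatorname{Var}(\iota\mid Y)+\pi^2/6$, proves (5).

For (4), note that $(X,X')$ has the symmetric density

$$
r(x,x')=\int f(x,y)f(x',y)\,\nu(dy)
$$

with respect to $P_X\otimes P_X$. Define

$$
\eta=\ln\frac{f(X',Y)}{r(X,X')},\qquad\tilde\eta=\ln\frac{f(X,Y)}{r(X,X')}.
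$$

These two variables have the same law, and their mean is $K$. They satisfy

$$
\ln f(X,Y)-\ln f(X',Y)=\tilde\eta-\eta,\qquad
\mathbb Ee^{-\eta}\le\int f(x,y)\,r(x,x')\,d(P_X\otimes P_X\otimes\nu)=1.\tag{7}
$$

Since $u_+\le e^{u-1}$, we get $\mathbb E\eta_-\le1/e$, and hence $\mathbb E|\eta|\le K+2/e$. By conditional Jensen's inequality,

$$
\mathbb E|\iota-\bar\iota(Y)|\le\mathbb E|\tilde\eta-\eta|\le2K+4/e .
$$

It follows that

$$
\mathbb E|\iota+\ln W-\bar\iota(Y)+\gamma|\le2K+4/e+\pi/\sqrt6\le b:=2.76(1+K).
$$

Take $\psi_y$ to be the Laplace density with center $\bar\iota(y)-\gamma$ and scale $b$. The last term of (6) is then at most $\ln(2b)+1$. As $\ln5.52+1-\gamma<2.2$, this proves (4). ∎

**Lemma 2.** *If a random quantizer has mean loss at most $D$ and mean entropy at most $h<\infty$, then $R_{\rm dyn}(D)\le h+\ln2$.*

*Proof.* The mean pair (loss, entropy) lies in the convex hull of the pairs attained. By Carathéodory's theorem it lies in a triangle with attained vertices. Lower its second coordinate until it reaches an edge. This gives a mixture of two quantizers, and announcing which one is used costs at most $\ln2$. ∎

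The next lemma is the standard Gaussian test channel, applied to a residual.

**Lemma 3.** *Suppose $\mathbb E\|X-Y\|^2\le D_1$ in $\mathbb R^m$, and let $0<D<D_1$. There is $\tilde Y$ with $\mathbb E\|X-\tilde Y\|^2\le D$ and*

$$
I(X;\tilde Y)\le I(X;Y)+\tfrac m2\ln(D_1/D).
$$

*Each coordinate of $\tilde Y$ uses only the corresponding coordinates of $X$ and $Y$, and independent noise.*

*Proof.* Put $\alpha=1-D/D_1$ and $V=\alpha(X-Y)+\sqrt{\alpha D/m}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Let $\tilde Y=Y+V$. Its loss is at most $(1-\alpha)^2D_1+\alpha D=D$.

The chain rule gives $I(X;\tilde Y)\le I(X;Y)+I(X-Y;V)$. By the Gaussian capacity formula, the last term is at most $\frac m2\ln(1+\alpha D_1/D)=\frac m2\ln(D_1/D)$. ∎

### A.2 Penalized objectives

For $\beta>0$, let $F(\beta)=\inf_Y\{I(X;Y)+\beta\,\mathbb E\,d(X,Y)\}$. For a probability measure $\nu$ on reconstructions, define

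$$
Z_\nu(x)=\int e^{-\beta d(x,c)}\nu(dc),\qquad f_c(x)=e^{-\beta d(x,c)}/Z_\nu(x).
$$

The *Gibbs channel* of $\nu$ draws $Y$ from $f_y(X)\,\nu(dy)$.

We use the classical optimality condition (Csiszár, 1974)

$$
\mathbb Ef_c(X)\le1\quad\text{for every }c,\tag{8}
$$

and we recall its proof. Let $X$ have finite support. Let $d$ be squared error, or $d(x,c)=\mathrm{KL}(x\|c)$ on the probability simplex. For squared error we may restrict $c$ to the convex hull of the support, because projection onto it decreases every loss.

The vectors $(Z_\nu(x))_x$ then form a compact convex set. Thus a finitely supported $\nu$ maximizes $\mathbb E\ln Z_\nu(X)$. Moving $\nu$ toward a point mass at $c$ and differentiating gives (8).

Now suppose that a finitely supported $\nu$ satisfies (8). Since $\int f_c(x)\,\nu(dc)=1$, equality holds in (8) on the support of $\nu$. The Gibbs channel therefore has output law $\nu$, density $f(x,y)=f_y(x)$ and penalized cost $-\mathbb E\ln Z_\nu(X)$.

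This channel attains $F(\beta)$. Indeed, by the Gibbs variational principle, a channel with output law $\nu'$ costs at least $-\mathbb E\ln Z_{\nu'}(X)$. Jensen's inequality and (8) give $\mathbb E\ln(Z_{\nu'}/Z_\nu)\le0$.

For this channel and any map $x\mapsto c(x)$ with finite losses, the variable $\eta$ of Lemma 1 satisfies

$$
\eta=\beta\bigl[d(X',c(X))-d(X',Y)\bigr]+\xi,\qquad\mathbb Ee^{\xi}\le1.\tag{9}
$$

Here $\xi=\ln\bigl(f_{c(X)}(X')/r(X,X')\bigr)$, and $\mathbb Ee^\xi\le\sum_{x,x'}P_X(x)P_X(x')f_{c(x)}(x')\le1$ by (8).

**Lemma 4.** *Consider either the distributions of Theorem 1(b), for fixed $m$ and $G$, or all distributions on a fixed simplex with KL loss. Suppose that, for every finitely supported member and every $\beta>0$, some quantizer satisfies*

$$
H(T)+\beta\,\mathbb E\,d(X,c(T))\le F(\beta)+g .
$$

*Then $R_{\rm dyn}(D)\le R(D)+g+\ln2$ for every member and every $D>0$.*

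*Proof.* Let $\Phi$ be the squared norm or the negative entropy, respectively. The least loss achievable from a variable $Y$ is $\mathbb E\Phi(X)-\mathbb E\Phi(\mathbb E[X\mid Y])$.

Take conditional expectations $\tilde X$ of $X$ on finite partitions, with $\tilde X\to X$ in $L^2$. When there are segments, use product partitions, so that independence is preserved. A quantizer for $\tilde X$ gives one for $X$ with the same entropy and extra loss at most $\mathbb E\Phi(X)-\mathbb E\Phi(\tilde X)\to0$.

For each fixed $Y$, we have $I(\tilde X;Y)\le I(X;Y)$ and $\mathbb E\Phi(\mathbb E[\tilde X\mid Y])\to\mathbb E\Phi(\mathbb E[X\mid Y])$. Hence $\limsup F_{\tilde X}(\beta)\le F_X(\beta)$. The hypothesis thus extends to $X$, up to an arbitrarily small error.

Let $\bar H(D)$ be the infimum of the mean entropy over random quantizers with mean loss at most $D$. This function is convex, nonincreasing, finite for $D>0$, and zero for large $D$. Let $-\beta$ be a subgradient at $D$. If $\beta=0$, then $\bar H(D)=0$. Otherwise every quantizer has penalized cost at least $\bar H(D)+\beta D$, so

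$$
\bar H(D)+\beta D\le F(\beta)+g\le R(D)+\beta D+g .
$$

Lemma 2 completes the proof. ∎

All our lower bounds come from the following lemma, which holds for any loss.

**Lemma 5.** *Suppose that $\ln Z_\nu(X)$ is bounded and that the Gibbs channel has finite loss $D_0$. Suppose that $\Pr(f_c(X)>u)\le w/u$ for all $u>0$ and all $c$ in a set $\mathcal C$. Then every discrete bottleneck with reconstructions in $\mathcal C$ satisfies*

$$
H(T)+\beta\,\mathbb E\,d(X,c(T))\ge R(D_0)+\beta D_0+\ln(1/w)-1.\tag{10}
$$

*Proof.* Let $p_z=\Pr(T=z)>0$. Given $T=z$, the variable $\ln(p_zf_{c(z)}(X)/w)$ exceeds $v\ge0$ with probability at most $e^{-v}$. Its conditional mean is therefore at most $1$. Averaging over $z$ gives

$$
-\beta\,\mathbb E\,d(X,c(T))-\mathbb E\ln Z_\nu(X)\le H(T)+\ln w+1 .
$$

For the Gibbs channel, $R(D_0)\le I(X;Y)\le\mathbb E\ln f_Y(X)=-\beta D_0-\mathbb E\ln Z_\nu(X)$. Combining the two inequalities proves (10). ∎

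### A.3 Proof of Theorem 1

**Part (a).** Take $Y$ with loss at most $D$ and $I(X;Y)\le R(D)+\epsilon$. Then

$$
\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le2D .
$$

So $I(X;X')\ge R(2D)$, and $K\le R(D)-R(2D)+\epsilon$. Apply (4) and Lemma 2, and let $\epsilon\to0$. The second inequality follows from Lemma 3, which gives $R(D)-R(2D)\le\frac m2\ln2$.

**Part (b).** Put $k=m/G$. By Lemma 4, we may assume finite support and fix $\beta$. Rescale so that $\beta=1/2$.

First consider one segment, with $\nu$ satisfying (8). For $y$ in the support of $\nu$, condition (8) at $c=y+u$ reads

$$
\mathbb E[e^{\langle u,X-y\rangle}\mid Y=y]\le e^{\|u\|^2/2}.
$$

Hence $\mathbb Ee^{\langle u,X-X'\rangle}\le e^{\|u\|^2}$. Each coordinate of $X-X'$ then has fourth moment at most $C$, so $\mathbb E\|X-X'\|^4\le Ck^2$.

With $c(x)=x$, equation (9) gives $\eta_+\le\frac12\|X-X'\|^2+\xi_+$. By (7) and (9), each of $\eta_-$ and $\xi_+$ exceeds $v$ with probability at most $e^{-v}$. Therefore $\mathbb E\eta^2\le Ck^2$, and

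$$
\mathbb E\operatorname{Var}(\iota\mid Y)=\tfrac12\mathbb E(\tilde\eta-\eta)^2\le Ck^2 .
$$

The product of the $G$ measures $\nu$ satisfies (8) for the whole vector, so the product channel attains $F(\beta)$. Its input–output pairs are independent across segments. The conditional variances thus add up to at most $CGk^2$.

By (5), some realization of $\Pi$ has penalized cost at most $F(\beta)+\ln(k\sqrt G)+C$. Since $k\sqrt G=m/\sqrt G$, Lemma 4 gives (b).

**Part (c).** We again take $\beta=1/2$ and $k=m/G$. We use two published facts about independent real variables $V_1,\dots,V_n$.

- **(F1)** If each has a density bounded by $M$, their sum has a density bounded by $M\sqrt{2/n}$ (Rudelson and Vershynin, 2015, Theorem 1.2, from results of Rogozin and Ball).
- **(F2)** If they are centered and their sum has variance $\sigma^2>0$, its distribution function at $z$ differs from that of $N(0,\sigma^2)$ by at most $C\sum_j\mathbb E|V_j|^3/(\sigma+|z|)^3$ (Bikelis, 1966).

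*Step 1: two scalar sources with the same optimal output and different rates.* Let $a=\sqrt{10}$, and let $\nu$ be uniform on $\{-a,a\}$. Then

$$
f_c(x)=e^{cx+(a^2-c^2)/2}/\cosh(ax).
$$

For $\ell\in\{1,2\}$, let $b_\ell>0$ solve $\ell b_\ell\tanh(ab_\ell)=a$. Let $Q_\ell$ be the law of a sum of $\ell$ independent variables uniform on $\{-b_\ell,b_\ell\}$. Define the probability measure

$$
P_\ell(dx)=\frac{\cosh(ax)}{\cosh^\ell(ab_\ell)}\,Q_\ell(dx).
$$

Direct calculation gives

$$
\int f_c\,dP_\ell=e^{(a^2-c^2)/2}\Bigl(\frac{\cosh(cb_\ell)}{\cosh(ab_\ell)}\Bigr)^{\ell}.
$$

This function of $c$ is even and equals $1$ at $a$. Its logarithmic derivative, $\ell b_\ell\tanh(cb_\ell)-c$, is strictly concave on $[0,\infty)$ and vanishes at $0$ and $a$. So the function is at most $1$, with equality only at $\pm a$.

Let $I_\ell=\int f_a\ln f_a\,dP_\ell$. By symmetry, this is the mutual information of the Gibbs channel with input law $P_\ell$.

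- For $\ell=1$, we have $ab_1\ge10$. The channel is binary symmetric with error probability at most $e^{-20}$, so $\ln2-I_1\le21e^{-20}$.
- For $\ell=2$, we have $5\le ab_2\le5.5$. The input $0$ has probability $1/(1+\cosh 2ab_2)\ge e^{-11}$ and leaves $Y$ uniform, so $\ln2-I_2\ge e^{-11}\ln2$.

Hence $I_1>I_2$.

*Step 2: uniform estimates.* For $\kappa\in[0,1]$, put $P^\kappa=\kappa P_1+(1-\kappa)P_2$. These laws are supported in $[-B,B]$, where $B=\max(b_1,2b_2)>a$.

For $|c|\le B$, let $\varphi(\kappa,c)=\int f_c\,dP^\kappa\le1$. Let $\mu(\kappa,c)$ and $v(\kappa,c)$ be the mean and variance of $\ln f_c$ under the tilted law $f_c\,dP^\kappa/\varphi(\kappa,c)$. All three functions are smooth.

At $c=\pm a$, we have $\partial_\kappa\mu=I_1-I_2>0$. We also have $v>0$ there, because $f_{\pm a}$ is strictly monotone and the tilted law has at least two atoms. By compactness, there are an open neighborhood $\mathcal G$ of $\{-a,a\}$ and an absolute constant $\lambda\in(0,1)$ such that, for all $\kappa$ and all $|c|\le B$:

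- if $c\in\mathcal G$, then $\partial_\kappa\mu\ge\lambda$ and $v\ge\lambda$;
- if $c\notin\mathcal G$, then $\varphi\le e^{-\lambda}$;
- in both cases, $|\partial_\kappa\mu|\le1/\lambda$, and $|\ln f_c|\le1/\lambda$ on $[-B,B]$.

*Step 3: the source.* Draw $\kappa_1,\dots,\kappa_G$ independently and uniformly from $[0,1]$. Given these, draw all coordinates independently, using $P^{\kappa_g}$ in segment $g$. The resulting $X$ has finite support and i.i.d. segments.

Use the measure $\nu^{\otimes m}$, so that $f_c(x)=\prod_jf_{c_j}(x_j)$. Clipping a reconstruction to $\mathcal C=[-B,B]^m$ cannot increase its loss. We claim that, for all $c\in\mathcal C$ and $z\in\mathbb R$,

$$
\mathbb E\bigl[f_c(X)\,\mathbf 1\{z<\ln f_c(X)\le z+1\}\bigr]\le\frac{C}{k\sqrt G}.\tag{11}
$$

*Step 4: proof of (11).* Call coordinate $j$ bad if $c_j\notin\mathcal G$, and put $\epsilon=\lambda^2/8$. If at least $\epsilon m$ coordinates are bad, then $\mathbb Ef_c(X)\le e^{-\lambda\epsilon m}\le C/m$, which gives (11). Assume from now on that fewer are bad.

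Condition on $\boldsymbol\kappa=(\kappa_g)_g$. Since every $\varphi$ is at most $1$, the conditional expectation in (11) is at most $\Pr(z<\Lambda\le z+1\mid\boldsymbol\kappa)$. Here $\Lambda=\sum_j\ln f_{c_j}(\hat X_j)$, and the $\hat X_j$ are independent with the tilted laws of Step 2.

The summands are bounded by $1/\lambda$. The conditional variance of $\Lambda$ lies between $\lambda m/2$ and $m/\lambda^2$. Its conditional mean is

$$
M=\sum_{g=1}^GM_g(\kappa_g),\qquad M_g(\kappa)=\sum_{j\text{ in segment }g}\mu(\kappa,c_j).
$$

Applying (F2) at both endpoints, and bounding the Gaussian density between them, gives

$$
\Pr(z<\Lambda\le z+1\mid\boldsymbol\kappa)\le\frac C{\sqrt m}\Bigl(1+\frac{|z-M|}{\sqrt m}\Bigr)^{-3}.\tag{12}
$$

More than $G/2$ segments contain at most $2\epsilon k$ bad coordinates. For each such segment,

$$
M_g'\ge(1-2\epsilon)\lambda k-2\epsilon k/\lambda\ge\lambda k/2,
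$$

so $M_g(\kappa_g)$ has density at most $2/(\lambda k)$. By (F1), the sum over these segments has density at most $4/(\lambda k\sqrt G)$. Adding the remaining independent terms preserves this bound, so it holds for $M$.

The right side of (12), as a function of $M$, has integral at most $C$ over $\mathbb R$. Averaging (12) therefore proves (11).

*Step 5: conclusion.* Splitting $(z,\infty)$ into unit intervals and using (11) gives

$$
\Pr(f_c(X)>e^z)\le\sum_{n\ge0}e^{-z-n}\frac C{k\sqrt G}\le\frac{Ce^{-z}}{k\sqrt G}.
$$

Lemma 5 applies with $w=C/(k\sqrt G)$. Taking $D=D_0>0$ proves (c). ∎

### A.4 Proof of Theorem 2

Take $Y$ with $L^p$ error at most $\delta$ and $I(X;Y)\le R_p(\delta)+\epsilon$. The triangle inequality gives $\|\rho(X,X')\|_{L^p}\le2\delta$. Hence $K\le R_p(\delta)-R_p(2\delta)+\epsilon$.

For $p<\infty$, apply (4) and Lemma 2 with the loss $\rho^p$. For $p=\infty$, almost every realization of $\Pi$ has error at most $\delta$ almost surely, so we choose one whose entropy is at most the mean. Letting $\epsilon\to0$ proves the first claim.

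For a norm on $\mathbb R^m$, take any $Y$ with $L^p$ error at most $2\delta$. Round $X-Y$ to a nearest point $V$ of a maximal $\delta$-separated set. Then $Y+V$ has error at most $\delta$.

The integer $n=\lceil\|X-Y\|/\delta\rceil$ has mean at most $3$, so $H(n)\le4\ln4-3\ln3<2.25$. Given $n$, we have $\|V\|\le(n+1)\delta$. Comparing volumes, $V$ then takes at most $(2n+3)^m$ values. Thus $H(V)\le2.25+m\ln9$.

Since $I(X;Y+V)\le I(X;Y)+H(V)$, we obtain $R_p(\delta)-R_p(2\delta)\le2.25+m\ln9$. Finally, $\ln(3.25+m\ln9)+3\le\ln m+5$. ∎

### A.5 Proof of Theorem 3

Let $X=(\Pr(A=i\mid U))_{i\le q}$ and $d(x,c)=\mathrm{KL}(x\|c)$. Given a representation $Y$, the best reconstruction is $\mathbb E[X\mid Y]$, and its loss is $I(U;A)-I(Y;A)$. Also $I(X;Y)\le I(U;Y)$, with equality when $Y$ is drawn from $X$ alone. Therefore $\mathrm{IB}(r)=R(D)$ and $\mathrm{IB}_{\rm dyn}(r)=R_{\rm dyn}(D)$, where $D=I(U;A)-r$.

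**Upper bound.** By Lemma 4, assume that $X$ has finite support. Fix $\beta$, and take $\nu$ satisfying (8).

Fix $y$ in the support of $\nu$, a label $i$ and $u>0$. Form $c$ by multiplying $y_i$ by $u$ and renormalizing. Condition (8) gives

$$
\mathbb E[u^{\beta X_i}\mid Y=y]\le(1-y_i+uy_i)^\beta .
$$

Equality holds at $u=1$, so differentiating there shows that $\mathbb E[X\mid Y]=Y$. Integrating over $u\in(0,1)$ shows that, when $y_i>0$,

$$
\mathbb E\Bigl[\frac1{\beta X_i+1}\Bigm|Y=y\Bigr]\le\frac1{(\beta+1)y_i}.
$$

Now apply (9) with Laplace's add-one rule, $c(x)_i=(\beta x_i+1)/(\beta+q)$. Using $\mathbb E\xi\le0$, $\mathbb E[X'\mid X,Y]=Y$ and Jensen's inequality,

$$
K\le\beta\,\mathbb E\sum_iY_i\ln\frac{(\beta+q)Y_i}{\beta X_i+1}\le\beta\ln\frac{\beta+q}{\beta+1}\le q-1 .
$$

By (4), the hypothesis of Lemma 4 holds with $g=\ln q+2.2$. This proves the upper bound.

**Lower bound.** Take the source of Theorem 1(c) with $m=\lfloor q/2\rfloor$ and $G=1$. Map $x\in[-B,B]^m$ to the probability vector $x^\epsilon$ with the $2m$ entries $(1\pm\epsilon x_j)/(2m)$. One label is unused if $q$ is odd.

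The map is affine, so optimal reconstructions lie in the image of the cube. Uniformly on the cube,

$$
\frac m{\epsilon^2}\,\mathrm{KL}(x^\epsilon\|c^\epsilon)\longrightarrow\tfrac12\|x-c\|^2\qquad(\epsilon\to0).
$$

Use $\beta=m/\epsilon^2$ and the image of $\nu^{\otimes m}$. For small $\epsilon$, every $f_c$ changes by a factor of at most $2$. Lemma 5 applies with $w=C/m$ and gives a gap of at least $\ln q-C$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Start with a causal reconstruction whose loss per step is at most $D$ and whose information per step is at most $R^\to(D)+\epsilon$.

Apply Lemma 3 in $\mathbb R^{Sm}$ to reduce the loss per step to $Dm^2/(m+1)^2$. This preserves causality and costs at most $m\ln(1+1/m)\le1$ nat per step.

Next round each coordinate to a grid of spacing $\Delta=2\sqrt{D/m}/(m+1)$. Each vector moves by at most $\sqrt D/(m+1)$. The result $Y^S$ is causal and grid-valued. Its losses $D_s$ have average at most $D$, and

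$$
\frac1S\sum_sI(X^s;Y_s\mid Y^{s-1})=\frac1SI(X^S;Y^S)\le R^\to(D)+\epsilon+1 .
$$

Add to $Y_s$ an independent vector uniform on a centered grid cell. The Gaussian maximum-entropy bound then gives

$$
H(Y_s\mid X_s)\le\frac m2\ln\Bigl(2\pi e\Bigl(\frac{D_s}{m\Delta^2}+\frac1{12}\Bigr)\Bigr).
$$

Since $D/(m\Delta^2)=(m+1)^2/4$, concavity shows that the average of these bounds is at most $m\ln(3m+3)$.

For each step $s$ and each history $y^{s-1}$, apply (2) to the conditional law of $(X^s,Y_s)$, using a separate independent Poisson process. Running these encoders in order is causal and reproduces the law of $(X^S,Y^S)$. By (3), the mean of $K$ over histories is at most $H(Y_s\mid X^s,Y^{s-1})\le H(Y_s\mid X_s)$.

Let $\Pi_s$ collect the processes for step $s$, and let $\Pi$ collect all of them. The family $\Pi_s$ is independent of $(X^s,Y^{s-1})$. By (4) and Jensen's inequality,

$$
H(Y_s\mid Y^{s-1},\Pi)\le H(Y_s\mid Y^{s-1},\Pi_s)\le I(X^s;Y_s\mid Y^{s-1})+\ln\bigl(1+H(Y_s\mid X_s)\bigr)+2.2 .
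$$

Average over $s$ and use concavity again. As in Lemma 2, replace $\Pi$ by a coin between two of its realizations, announced in the first message. Since $1+2.2+\ln2<4$, the upper bound follows.

**Lower bound.** Let the $X_s$ be independent copies of the source of Theorem 1(c) with $G=1$. Causality makes $X_s$ independent of $T^{s-1}$. Thus (10), with $w=C/m$, holds at every step conditionally on $T^{s-1}$.

Summing over $s$ gives $R^\to_{\rm dyn}(D_0)\ge R(D_0)+\ln m-C$. Memoryless channels are causal, so $R^\to(D_0)\le R(D_0)$. ∎

### A.7 Proof of Proposition 5

Let $\|X\|=4^J$, with $J$ uniform on $\{1,\dots,n\}$, and let the direction of $X$ be independent and uniform. Take $\beta=1$ and $\nu$ uniform on the circle.

Integrating over angles of size at most $2^{-J}$ gives $Z_\nu(X)\ge2^{-J}/6$. Let $\omega\in[-\pi,\pi]$ be the angle between $X$ and $c$. Since $1-\cos\omega\ge\omega^2/5$, we have $f_c(X)\le6\cdot2^Je^{-4^J\omega^2/5}$. Therefore

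$$
\Pr(f_c(X)>u)\le\frac1n\sum_{j=1}^n2^{-j}\sqrt{\ln_+(6\cdot2^j/u)}\le\frac C{nu}.
$$

The last step uses the fact that the sum of $\sqrt{\ln z}/z$ over any geometric progression of ratio $2$ in $[1,\infty)$ is at most $C$. Lemma 5 gives a price of at least $\ln n-C$, and $n$ is arbitrary. ∎
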